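# The Price of Adaptive Gradients for Correlated Laplace Noise under ℓ₂ Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammady et al. proposed LAP₂, which uses Laplace noise in place of Gaussian noise for private training with ℓ₂ clipping. We study how far this substitution extends to training with correlated noise, without subsampling. Gaussian noise calibrated to ℓ₂ sensitivity is private for every matrix factorization, even when gradients depend on earlier outputs. Laplace noise has a similar dimension-free guarantee for fixed gradients. We show that this guarantee fails for adaptive gradients.

Fix $(\epsilon,\delta)$, let the model have $n$ parameters, and let each example be used once. If the number of steps is at least $\ln n$ and at most polynomial in $n$, the worst factorization requires $\Theta(\sqrt{\ln n/\ln\ln n})$ times more noise. With $n^{o(1)}$ steps, the ratio of our upper and lower constants tends to one as $\delta\to0$. For arbitrary participation patterns and $\epsilon\le1$, the overhead is at most polylogarithmic in the number of noise variables and in $1/\delta$. Finally, for every positive symmetric log-concave noise density, we compute the worst-case moments accountant exactly. It is determined by the largest curvature of the negative log-density. Our lower bounds do not apply to noise that is independent across steps, as it is in LAP₂ itself.

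## I. Introduction

Models trained on personal data can leak that data. The standard defense is DP-SGD [1], which clips each gradient in the ℓ₂ norm and adds Gaussian noise. Laplace noise is traditionally calibrated to the ℓ₁ norm, which is up to $\sqrt n$ times larger for a model with $n$ parameters.

Mohammady et al. [2] asked whether this factor can be avoided, and offered LAP₂ as a drop-in replacement for Gaussian DP-SGD. Their accountant replaces a gradient of norm $C$ by a majorizing vector of squared length $(\frac14\ln n+O(1))C^2$. The noise it prescribes therefore grows like $\sqrt{\ln n}$. For a fixed query, no growth is needed at all [3]. This suggests that ℓ₂ sensitivity governs Laplace noise just as it governs Gaussian noise.

Gaussian noise, however, has a stronger property. Many training algorithms correlate the noise across steps through a matrix factorization [4], [5]. Earlier outputs then carry information about later noise, and later gradients depend on those outputs. Denisov et al. [5] proved that this costs nothing for Gaussian noise, whatever the factorization.

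We show that Laplace noise lacks this property. Earlier outputs can confine a block of Laplace variables to a line. On a few lines, the corners of the Laplace density nearly coincide, and the remaining noise is unusually narrow. A large model has some coordinates where this happens, and an ℓ₂-clipped gradient can concentrate on them. As a result, a calibration that uses only ℓ₂ sensitivity and covers every factorization can improve on $\sqrt{\ln n}$ by a factor of order at most $\sqrt{\ln\ln n}$.

Our contributions, all without subsampling, are as follows.

1. **A lower bound.** For fixed $(\epsilon,\delta)$, mixing the noise of about $\ln n/\ln\ln n$ steps by an orthogonal matrix raises the required scale by a factor of order $\sqrt{\ln n/\ln\ln n}$. The noise covariance and the ℓ₂ sensitivity are unchanged (Theorem III.2).
2. **A matching upper bound.** When each example is used once and there are polynomially many steps, no factorization is worse by more than a constant factor (Theorem III.4 and Corollary III.5).
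3. **Arbitrary participation.** For $\epsilon\le1$, a polylogarithmic overhead suffices for every factorization and every participation pattern (Theorem III.6).
4. **A characterization.** A positive symmetric log-concave density $e^{-V}$ has a guarantee uniform over dimensions and factorizations exactly when $V''$ is bounded (Theorem IV.1).

## II. Preliminaries

### A. Differential Privacy

Let $Q_0,Q_1$ be the output laws on adjacent inputs. A mechanism is $(\epsilon,\delta)$-DP if $Q_0(E)\le e^\epsilon Q_1(E)+\delta$ for every such ordered pair and every event $E$. It suffices that the privacy loss $\mathcal L=\ln(dQ_0/dQ_1)$ satisfies $Q_0(\mathcal L>\epsilon)\le\delta$.

**Moments accountant.** For $\lambda>0$, let $\alpha(\lambda)=\ln\mathbb E_{Q_0}e^{\lambda\mathcal L}$. Define $\sigma_M(\epsilon,\delta)$ as the solution $\sigma$ of
$$\epsilon=\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\delta)}}{\sigma}.$$
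By Markov's inequality,
$$\alpha(\lambda)\le\frac{\lambda(\lambda+1)}{2\sigma_M(\epsilon,\delta)^2}\ \text{ for all }\lambda>0\quad\Longrightarrow\quad Q_0(\mathcal L>\epsilon)\le\delta.\tag{II.1}$$

Let $\sigma_G(\epsilon,\delta)$ be the least standard deviation for which the Gaussian mechanism of sensitivity one is $(\epsilon,\delta)$-DP [7]. For fixed $\epsilon>0$, both $\sigma_G$ and $\sigma_M$ are $(1+o(1))\sqrt{2\ln(1/\delta)}/\epsilon$ as $\delta\to0$.

### B. Training with Correlated Noise

The gradients of $T$ steps form the rows of $G\in\mathbb R^{T\times n}$. A *workload* is a lower-triangular matrix $A\in\mathbb R^{T\times T}$. For SGD it computes prefix sums. A *factorization* is $A=LR$ with $L\in\mathbb R^{T\times m}$ and $R\in\mathbb R^{m\times T}$. At step $t$, the mechanism releases row $t$ of
$$Y=AG+LZ=L(RG+Z).$$
The entries of $Z\in\mathbb R^{m\times n}$ are independent. Except in Section IV, they are $\mathrm{Lap}(b)$, with density $e^{-|x|/b}/(2b)$. The choice $L=A$, $R=I$ gives the independent noise of LAP₂.

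**Adaptive gradients.** We use the standard model [5], [6]. At step $t$, an adversary chooses two rows $G_t,G'_t$ as measurable functions of $Y_1,\dots,Y_{t-1}$. The mechanism uses $G$ throughout in world 0 and $G'$ throughout in world 1. Deterministic adversaries suffice. Since the adversary may swap $G$ and $G'$, upper bounds need only treat one order of the worlds.

Put $D=G'-G$. The adversary has *sensitivity* $\Delta$ if $\|RD\|_F\le\Delta$ on every transcript. It is a *single-participation* adversary if $D$ always has at most one nonzero row, of ℓ₂ norm at most $C$. Writing $R_t$ for column $t$ of $R$, we set
$$\Delta_1=C\max_t\|R_t\|_1,\qquad\Delta_2=C\max_t\|R_t\|_2.$$
A single-participation adversary has sensitivity $\Delta_2$.

**Fixed gradients.** Shifting one Laplace variable by $x$ contributes at most $\lambda(\lambda+1)x^2/(2b^2)$ to $\alpha(\lambda)$ [8]. So when $D$ is fixed in advance,
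$$b=\sigma_M(\epsilon,\delta)\,\Delta\tag{II.2}$$
suffices for every factorization and every dimension [3].

## III. Problem Statement

We first describe adaptivity geometrically. Call a measurable map $u:\mathbb R^N\to\mathbb R^N$ *predictable* in an orthonormal basis $q_1,\dots,q_N$ if $\langle u(z),q_t\rangle$ depends only on $\langle z,q_s\rangle$ for $s<t$. For every real $s$, the map $z\mapsto z+su(z)$ is then a bijection. By Fubini's theorem it preserves Lebesgue measure.

**Lemma III.1 (Privacy Loss under Adaptivity).** *Let $N=mn$, and let $\nu$ be the density of $Z$. For each adversary of sensitivity $\Delta$, there is a predictable $u$ with $\|u\|_2\le\Delta$ such that the two transcripts are obtained by the same post-processing from the densities*
$$\nu(z)\qquad\text{and}\qquad\nu(z-u(z)).$$

*Proof.* Put $\tilde Y=Y-AG(Y)$. For each $t$, the first $t$ rows of $Y$ and of $\tilde Y$ determine each other. We may therefore regard $D_t$ as a function of $\tilde Y_1,\dots,\tilde Y_{t-1}$. Define $u(z)=R\,D(Lz)$.

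Let $E_t\subseteq\mathbb R^N$ be spanned by the linear forms that give the first $t$ rows of $Lz$. Choose an orthonormal basis adapted to $E_1\subseteq\dots\subseteq E_{T-1}\subseteq\mathbb R^N$. The projection of $u(z)$ onto $E_t$ is determined by the first $t$ rows of $Lu=AD$. Since $A$ is lower triangular, these depend only on the projection of $z$ onto $E_{t-1}$. All of $u(z)$ depends only on the projection of $z$ onto $E_{T-1}$. Thus $u$ is predictable.

In world 0, $\tilde Y=LZ$. In world 1, $\tilde Y$ is the unique solution of $\tilde Y=LZ+AD(\tilde Y)$. This solution is $LZ'$, where $Z'-u(Z')=Z$, and $Z'$ has density $\nu(z-u(z))$. ∎

The Gaussian density looks the same in every orthonormal basis, and the Laplace density does not. This leads to our question.

> **Problem Statement.** Does the calibration (II.2) survive adaptive gradients? If not, by how much must the Laplace scale grow?

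Let $b^*$ be the infimum of the scales at which the mechanism is $(\epsilon,\delta)$-DP against all adaptive single-participation adversaries. Write
$$K(x)=\frac{\ln x}{\ln\ln x}.$$

### A. A Lower Bound

The following result is proven in Appendix A-A.

**Theorem III.2 (Return of the ℓ₁ Norm).** *Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $A=LR$ with $L$ and $R$ square and invertible. Assume one of the following:*

*(a) $L$ and $R$ do not depend on $n$;*

*(b) the last column $R_T$ has exactly $\lfloor K(n)\rfloor$ nonzero entries, all of equal magnitude.*

*Then, as $n\to\infty$,*
$$b^*\ge(1-o(1))\,\sigma_G(\epsilon,\delta)\,C\|R_T\|_1.$$

For example, let $R$ be a normalized Hadamard matrix. By (a), a sufficiently large model needs order $\sqrt T$ times the noise in (II.2). Part (b) quantifies the effect for a given model size.

### B. A Matching Upper Bound

Under single participation, the adversary moves each column of $Z$ along a line. The key step is to bound how often the noise on such a line is narrow.

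**Lemma III.3 (Typical Lines).** *There are $k_0$ and a sequence $\gamma_k\to0$ with the following property. Let $Z\in\mathbb R^m$ have independent $\mathrm{Lap}(1)$ entries, let $h$ be a unit vector, and put $S=\langle h,\operatorname{sgn}Z\rangle$. For each $k\ge k_0$, with probability at least $1-e^{-(1-\gamma_k)k\ln k}$, the line $Z+\mathbb Rh$ satisfies*
$$\mathbb E\big[e^{\theta S}\mid Z+\mathbb Rh\big]\le e^{(1+\gamma_k)k\theta^2/2}\qquad\text{for all }\theta\in\mathbb R.$$

Both the lemma and the next theorem are proven in Appendix A-B.

**Theorem III.4 (Single Participation).** *There is a function $\kappa$, with $\kappa(x)=(1+o(1))\sqrt{K(x)}$ as $x\to\infty$, such that for every factorization, $\epsilon>0$ and $\delta\in(0,1)$,*
$$b^*\le\min\big\{\sigma_M(\epsilon,\delta)\,\Delta_1,\ \ \kappa(nT/\delta)\,\sigma_M(\epsilon,\delta/2)\,\Delta_2\big\}.$$

**Corollary III.5 (Price of Adaptivity).** *Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $A$ be any invertible workload with $T\ge K(n)$ steps, and let $b_{\rm wc}$ be the supremum of $b^*/\Delta_2$ over its factorizations. If $T\le n^{O(1)}$, then $b_{\rm wc}=\Theta(\sqrt{K(n)})$. If $T\le n^{o(1)}$, then*
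$$\sigma_G(\epsilon,\delta)-o(1)\le\frac{b_{\rm wc}}{\sqrt{\ln n/\ln\ln n}}\le\sigma_M(\epsilon,\delta/2)+o(1).$$
*The ratio of the two constants tends to one as $\delta\to0$.*

*Proof.* The upper bounds follow from Theorem III.4. For the lower bound, take an orthogonal $R$ whose last column is as in Theorem III.2(b), and put $L=AR^\top$. Then $\Delta_2=C$ and $\|R_T\|_1=\sqrt{\lfloor K(n)\rfloor}$. ∎

The noise $AR^\top Z$ in this example has the same covariance as the noise $AZ$ of LAP₂. With Gaussian entries, the two mechanisms would be identical.

### C. Arbitrary Participation

An example that is used repeatedly lets the adversary revise its shift after every output. The problem then no longer reduces to lines. The following result is proven in Appendix A-C.

**Theorem III.6 (Arbitrary Participation).** *There is an absolute constant $c_0$ such that, for every factorization, $0<\epsilon\le1$ and $\delta\in(0,1)$, any scale*
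$$b\ge c_0\,\frac{\Delta}{\epsilon}\,\ln^8\frac{2mn}{\delta}$$
*gives $(\epsilon,\delta)$-DP against all adaptive adversaries of sensitivity $\Delta$.*

Calibrating through the ℓ₁ norm would instead cost a factor $\sqrt{mn}$. The idea of the proof is that an adversary who has learned that a noise variable is near zero has little freedom left to shift that variable. We have not optimized the exponent.

## IV. Analysis of General Noise

We now determine which distributions avoid the overhead. Let the entries of $Z$ have density $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex. Let $\beta$ be the least constant for which $V(x)-\beta x^2/2$ is concave, with $\beta=\infty$ if there is none. For smooth $V$, this is $\sup V''$. The following result is proven in Appendix A-D.

**Theorem IV.1 (Exact Worst-Case Moments Accountant).** *For all $\lambda,\Delta>0$, the supremum of $\alpha(\lambda)$ over all dimensions, workloads, factorizations and adaptive adversaries of sensitivity $\Delta$ equals*
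$$\frac{\lambda(\lambda+1)}2\,\beta\Delta^2.$$
*Single-participation adversaries approach this value. If $\beta=\infty$, no guarantee with $\epsilon<\infty$ and $\delta<1$ holds uniformly over these choices.*

Small fixed shifts are governed by the Fisher information, which is the average of $V''$ under the noise. In the worst case, adaptivity replaces that average by the maximum.

Among the densities proportional to $e^{-|x|^\gamma}$ with $\gamma\ge1$, only the Gaussian has $\beta<\infty$. Logistic noise of scale $b$ has $\beta=1/(2b^2)$ and variance $\pi^2b^2/3$. It therefore meets the Gaussian moment bound for every factorization, using $\pi^2/6$ times the Gaussian variance. Its potential $V$ is $1/b$-Lipschitz, so it also retains the pure-DP guarantee of $\mathrm{Lap}(b)$.

## V. Example and Discussion

### A. A Model of Realistic Size

Take $n=1.25\times10^8$, the size of the RoBERTa model in [2]. Let $T=7$, $b=1$ and $C=1/2$. Let $R$ be orthogonal with last column $\mathbf 1/\sqrt7$, and let $L=AR^\top$ with $A$ invertible. By (II.2), the mechanism is $(2.53,10^{-5})$-DP for fixed gradients. We show that it is not $(3.5,10^{-5})$-DP for adaptive gradients.

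Call a column of $Z$ *tight* if its entries lie in an interval of length $w=0.16$. Six steps with zero gradients reveal every column modulo $\mathbf 1$, and hence reveal which columns are tight.

A column is tight with all entries negative with probability $2^{-7}(1-e^{-w})^6>8.16\times10^{-8}$. The same holds with all entries positive. Conditioning on the smallest entry shows that a column is tight with mixed signs with probability at most
$$\tfrac72(1-e^{-w})(1-e^{-w/2})^6<1.07\times10^{-7}.$$
So a tight column is entirely negative with probability above $0.3$. The expected number of tight columns exceeds 20. By Chebyshev's inequality, there are at least eight with probability above $0.88$.

In that case, the adversary sets $G_7=0$ and gives $G'_7$ the value $C/\sqrt8$ on the first eight tight columns. The full transcript reveals $Z$ in world 0 and $Z+RD$ in world 1. Let $E$ be the event that the attack takes place and all 56 revealed entries in these columns are negative. Then
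$$Q_0(E)>0.88\cdot0.3^8>5.7\times10^{-5},\qquad Q_1(E)=e^{-\sqrt{56}/2}Q_0(E).$$
Hence $Q_0(E)-e^{3.5}Q_1(E)>10^{-5}$.

### B. Discussion

**Avoiding the overhead.** If $L$ is invertible and lower triangular, then $R$ is lower triangular. Row $t$ of $RG+Z$ can then be released at step $t$ with fresh noise, and (II.2) remains valid by adaptive Rényi composition [9]. For Gaussian noise, rotating a factorization into this form does not change the mechanism. For Laplace noise, the rotation has to be carried out in the implementation.

**Limitations.** Our adversary sees all earlier outputs, as is standard in privacy accounting. We do not claim that natural loss functions produce the attack. For arbitrary participation, a polylogarithmic gap remains between Theorems III.2 and III.6.

## VI. Related Work

**Laplace noise with ℓ₂ sensitivity.** The majorization accountant appears in LAP₂ [2] and PLRV-O [10]. We do not rely on their subsampled bounds. Andersson et al. [3] give the dimension-free calibration for fixed queries. Laplace matrix mechanisms are usually calibrated to ℓ₁ sensitivity, from wavelet methods [11] to recent work on continual counting [12].

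**Adaptive streams.** The closest work is that of Denisov et al. [5]. They show that adaptivity is free for pure DP and for Gaussian matrix mechanisms, and that it is not free for arbitrary additive noise. Laplace noise under ℓ₂ sensitivity falls outside both of their positive results. Bun, Gaboardi and Wagaman [13] construct a streaming problem that separates oblivious from adaptive privacy for all algorithms. Our results instead bound the gap, from above and below, for a standard family of mechanisms.

**Techniques.** Bobkov [14] relates shifts of product measures to the distribution of the score. Lemma A.2 is a standard entropy argument in that spirit. For a constant shift, the upper bound in Theorem IV.1 is a routine semiconcavity computation. The proof of Theorem III.6 uses the matrix Chernoff bound [15], as in leverage-score sampling, and the Rademacher–Menshov inequality [16].

## VII. Conclusion

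Once noise is correlated and gradients are adaptive, ℓ₂ sensitivity alone gives no dimension-free guarantee for Laplace noise. With single participation, fixed $(\epsilon,\delta)$ and $\ln n\le T\le n^{O(1)}$, the worst-case overhead has order exactly $\sqrt{\ln n/\ln\ln n}$. Its cause is the corner of the Laplace density, and noise of bounded curvature avoids it. Whether the same rate suffices for arbitrary participation remains open.

## References

[1] M. Abadi et al., "Deep learning with differential privacy," CCS, 2016.

[2] M. Mohammady, Q. Yang, N. Stout, A. Samreen, H. Wang, C. J. Quinn, and Y. Hong, "LAP₂: Revisiting Laplace DP-SGD for high dimensions via majorization theory," arXiv:2602.23516, 2026.

[3] J. D. Andersson, R. Pagh, T. A. Steiner, and S. Torkamani, "Count on your elders: Laplace vs Gaussian noise," arXiv:2408.07021, 2024.

[4] P. Kairouz et al., "Practical and private (deep) learning without sampling or shuffling," ICML, 2021.

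[5] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta, "Improved differential privacy for SGD via optimal private linear operators on adaptive streams," NeurIPS, 2022.

[6] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," ICML, 2023.

[7] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," ICML, 2018.

[8] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[9] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," NeurIPS, 2021.

[10] Q. Yang et al., "PLRV-O: Advancing differentially private deep learning via privacy loss random variable optimization," CCS, 2025.

[11] X. Xiao, G. Wang, and J. Gehrke, "Differential privacy via wavelet transforms," ICDE, 2010.

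[12] P. Arkhipov and N. P. Kalinin, "Improved error bounds for pure differentially private continual counting via matrix factorization," arXiv:2607.08963, 2026.

[13] M. Bun, M. Gaboardi, and C. Wagaman, "Separating oblivious and adaptive differential privacy under continual observation," arXiv:2603.11029, 2026.

[14] S. G. Bobkov, "The size of singular component and shift inequalities," Ann. Probab., vol. 27, pp. 416–431, 1999.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol. 12, 2012.

[16] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. AMS, 1989.

[17] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[18] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," IEEE Trans. Inf. Theory, vol. 60, 2014.

## Appendix A. Omitted Proofs

In Subsections A–C we rescale so that $b=1$.

### A. Proof of Theorem III.2

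Write $c=R_T$ and fix $\mu>1/\sigma_G(\epsilon,\delta)$. It suffices to show that, for large $n$, privacy fails whenever $C\|c\|_1\ge\mu$.

**A test for independent noise.** Let $\xi\in\mathbb R^d$ have independent $\mathrm{Lap}(1)$ entries. As $d\to\infty$, the statistic $d^{-1/2}\sum_j\operatorname{sgn}\xi_j$ converges in law to $\mathcal N(0,1)$. After each entry is shifted by $\mu/\sqrt d$, each sign has mean $1-e^{-\mu/\sqrt d}$, and the limit is $\mathcal N(\mu,1)$.

By the choice of $\mu$, some threshold test between these Gaussians violates $(\epsilon,\delta)$-DP. Hence there are $d$, a set $E\subseteq\mathbb R^d$ and $\eta\in(0,1)$, all independent of $n$, such that
$$e^{-d\eta}\,\mathbb P(\xi+\mu\mathbf 1/\sqrt d\in E)-e^{\epsilon+d\eta}\,\mathbb P(\xi\in E)>\delta.\tag{A.1}$$

**Aligned columns.** The adversary submits zero gradients for $T-1$ steps. The first $T-1$ rows of $L$ have a one-dimensional kernel. It is spanned by $c$, because $(Lc)_t=A_{tT}=0$ for $t<T$. So the outputs reveal exactly the line $\{z+sc/\|c\|_1:s\in\mathbb R\}$ containing each column of $Z$.

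Given these lines, the positions $s$ are independent. Each has density proportional to
$$\exp\Big(-\sum_{i:c_i\ne0}\frac{|c_i|}{\|c\|_1}\,|s-s_i|\Big),$$
where $s_i$ is the position at which entry $i$ vanishes.

Call a column *aligned* if its points $s_i$ lie in an interval of length $\eta$, and place the origin of its line at the midpoint of their range. The sum in the exponent is then within $\eta/2$ of $|s|$. So the conditional density is within a factor $e^{\pm\eta}$ of the $\mathrm{Lap}(1)$ density.

Column $j$ is aligned whenever $|Z_{ij}|\le\eta|c_i|/(2\|c\|_1)$ for all $i$ with $c_i\neq 0$. In case (a), this has a fixed positive probability. In case (b), with $k=\lfloor K(n)\rfloor$, it has probability at least $(\eta/4k)^k$, and
$$\ln\big(n(\eta/4k)^k\big)\ge K(n)\big(\ln\ln\ln n-\ln(4/\eta)\big)\to\infty.$$
In both cases there are at least $d$ aligned columns with probability $1-o(1)$.

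**The last step.** On this event, the adversary sets $G_T=0$. It gives $G'_T$ the value $\mu/(\|c\|_1\sqrt d)$ on the first $d$ aligned columns and zero elsewhere, so $\|G'_T\|_2\le C$. Off the event, it submits zeros.

The last output reveals the $d$ positions, each shifted by $\mu/\sqrt d$ in world 1. Let $E'$ be the event that the attack takes place and these positions lie in $E$. Then $Q_1(E')-e^\epsilon Q_0(E')$ is at least $1-o(1)$ times the left side of (A.1). This exceeds $\delta$ for large $n$. ∎

### B. Proofs of Lemma III.3 and Theorem III.4

Let $k$ be large. All estimates below are uniform in $m$ and $h$. Put
$$\tau=\frac{\ln k}{\sqrt k},\qquad W(z)=\sum_i|h_i|\,\mathbf 1\{|z_i|\le\tau|h_i|\}.$$
The slope of $s\mapsto\|z+sh\|_1$ varies by at most $2W(z)$ on $[-\tau,\tau]$.

**Lemma A.1.** $\mathbb P(W(Z)>\sqrt k)\le e^{-(1-o(1))k\ln k}$.

*Proof.* Let $\theta=2\sqrt k\ln k$ and $\Lambda=\ln k-3\ln\ln k$. For large $k$ we have $2\Lambda(1+4\Lambda)e^\Lambda\le k$.

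Fix $i$, and put $y=\theta|h_i|$ and $x=y^2/(4\Lambda)$. We claim that the $i$th factor of $\mathbb Ee^{\theta W}$ is at most $e^x$. If $y\ge4\Lambda$, the factor is at most $e^y\le e^x$. Otherwise $x<4\Lambda$. The $i$th indicator has mean at most $\tau|h_i|=y/(2k)$, and $y\le x+\Lambda$. So the factor is at most
$$1+\frac{y^2e^y}{2k}\le1+\frac{2\Lambda e^\Lambda}{k}\,xe^x\le1+\frac{xe^x}{1+x}\le e^x.$$
Thus $\mathbb Ee^{\theta W}\le e^{\theta^2/(4\Lambda)}$. Markov's inequality gives the bound $\exp(-2k\ln k+k\ln^2k/\Lambda)$. ∎

*Proof of Lemma III.3.* Put $X=S/\sqrt k$ and $x_1=\sqrt{8\ln k}$. Call a point *calm* if $W\le\sqrt k$ there. Define
$$\Xi=e^{X^2}\,\mathbf 1\{Z\text{ is not calm, or }|X|>x_1\}.$$
Since $S$ is a Rademacher sum of variance one, $\mathbb Ee^{S^2/4}\le\sqrt2$. If $|X|>x_1$ and $k\ge8$, then $e^{X^2}\le e^{S^2/4-k\ln k}$. Hence
$$\mathbb E\,\Xi\le k^8\,\mathbb P(W>\sqrt k)+\sqrt2\,e^{-k\ln k}\le e^{-(1-o(1))k\ln k}.$$
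By Markov's inequality, $\mathbb E[\Xi\mid Z+\mathbb Rh]\le1/4$ with the required probability.

Fix such a line and work conditionally on it. The position $s$ has density $f=e^{-\phi}$ with $\phi$ convex. The variable $S=\phi'(s)$ has mean zero, and calm points have probability at least $3/4$.

*Step 1: $\mathbb Ee^{X^2}\le c_1:=e^9+2$.* Let $x\geq 3$. At a calm point with $X\ge x$, we have $\phi'\ge(x-2)\sqrt k$ on $[s-\tau,s]$. Therefore $f(s)\le k^{-(x-2)}f(s-\tau)$. Integrating, and treating $-X$ in the same way, gives
$$\mathbb P(\text{calm},\ |X|\ge x)\le2k^{-(x-2)}.$$
For $3\le x\le x_1$ and large $k$,
$$(x+1)^2\le4(x-2)(x_1+1)\le\tfrac12(x-2)\ln k.$$
Summing over integers $x$, the calm points with $3\le|X|\le x_1$ contribute at most $\sum_{x\ge3}2k^{-(x-2)/2}\le1$. Points with $|X|<3$ contribute at most $e^9$. The remaining points contribute at most $1/4$.

*Step 2: $X$ lies in an interval of length 2 with probability at least $1-2\zeta$, where $\zeta=(\ln k)^{-1/2}$.* Let $F$ be the distribution function of $f$, and let $J=[F^{-1}(\zeta),F^{-1}(1-\zeta)]$. This interval contains a calm point. If its length is at most $\tau$, then $X$ varies by at most 2 on $J$.

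Otherwise $f\le1/\tau$ somewhere in $J$. The function $I=f\circ F^{-1}$ is nonnegative on $(0,1)$, and it is concave because $I'=-\phi'\circ F^{-1}$. Concavity gives $\sup I\le1/(\zeta\tau)$. It then gives $|I'|\le1/(\zeta^2\tau)=\sqrt k$ on $[\zeta,1-\zeta]$. So $|X|\le1$ on $J$.

*Step 3: conclusion.* Let $[x_0-1,x_0+1]$ be the interval from Step 2. By Step 1, $x_0=O(1)$. Put $\psi(\theta)=\ln\mathbb Ee^{\theta X}$.

If $\theta^2\ge4\ln c_1$, then $\theta X\le\theta^2/4+X^2$ gives $\psi(\theta)\le\theta^2/2$. For smaller $|\theta|$, we use $\mathbb Ee^{\theta X}\ge1$ to get
$$\psi''(\theta)\le\frac{\mathbb E(X-x_0)^2e^{\theta X}}{\mathbb Ee^{\theta X}}\le1+\mathbb E\big[(X-x_0)^2e^{\theta X};\,|X-x_0|>1\big]\le1+O(\sqrt\zeta).$$
The last inequality follows from Cauchy–Schwarz and Steps 1 and 2. Since $\psi(0)=\psi'(0)=0$, we obtain $\psi(\theta)\le(1+o(1))\theta^2/2$ for all $\theta$. ∎

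**Lemma A.2.** *Let $f=e^{-\phi}$ be a density on $\mathbb R$ with $\phi$ Lipschitz. Suppose $\mathbb E_fe^{\theta\phi'}\le e^{\kappa^2\theta^2/2}$ for all $\theta$. Then, for all $\lambda>0$ and $x\in\mathbb R$,*
$$\ln\int f(s)^{1+\lambda}f(s-x)^{-\lambda}\,ds\le\frac{\lambda(\lambda+1)}2\kappa^2x^2.$$

*Proof.* Let $\rho$ be the normalized integrand, and put $H(y)=\mathrm{KL}(\rho\,\|\,f(\cdot-y))$. The left side equals $\lambda H(x)-(1+\lambda)H(0)$.

We have $H'(y)=-\mathbb E_\rho\phi'(s-y)$. The variational formula for relative entropy gives $\theta H'(y)\le H(y)+\kappa^2\theta^2/2$ for all $\theta$. Thus $|H'|\le\kappa\sqrt{2H}$, and so $\sqrt{H(x)}\le\sqrt{H(0)}+d$ with $d=\kappa|x|/\sqrt2$. Finally, $\lambda(t+d)^2-(1+\lambda)t^2\le\lambda(\lambda+1)d^2$ for every real $t$. ∎

*Proof of Theorem III.4.* Take $u$ from Lemma III.1. The sets $\Omega_t=\{z:D_t(Lz)\ne0\}$ are disjoint, and $u=0$ outside their union. We may ignore any $t$ with $R_t=0$.

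Adding multiples of $R_t$ to the columns of $z$ does not change the first $t-1$ rows of $Lz$. So $\Omega_t$ is a union of products of $n$ lines in the direction $h=R_t/\|R_t\|_2$, and $u$ is constant on each product. Conditionally on one such product, the two densities are
$$\prod_jf_j(s_j)\quad\text{and}\quad\prod_jf_j(s_j-x_j),\qquad x=\|R_t\|_2D_t.$$
Their log-ratio is the privacy loss.

On every line, $S$ has mean zero and $|S|\le\|h\|_1$. By Hoeffding's lemma, Lemma A.2 applies with $\kappa=\|h\|_1$. Since $\|h\|_1\|x\|_2\le\Delta_1$, (II.1) gives the first bound.

For the second bound, let $k\ge k_0$ be the least integer with $(1-\gamma_k)k\ln k\ge\ln(2nT/\delta)$. Put $\kappa^2=(1+\gamma_k)k=(1+o(1))K(nT/\delta)$. With probability at least $1-\delta/2$, the conclusion of Lemma III.3 holds for all $n$ columns and all $T$ directions. On a product of lines satisfying that conclusion, Lemma A.2 bounds the conditional log-moment by $\lambda(\lambda+1)\kappa^2\Delta_2^2/2$. Apply (II.1) conditionally, with $\delta/2$ in place of $\delta$. ∎

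### C. Proof of Theorem III.6

Let $N=mn$ and $p=\lceil\log_2(N/\delta)\rceil+3\ge4$. The theorem follows from one estimate.

**Lemma A.3.** *If $v$ is predictable and $\|v\|_2\le1$, then with probability at least $1-\delta/2$,*
$$\Psi:=\sum_{i=1}^N\big(|v_i(Z)|-|Z_i|\big)_+=O(p^8).$$

*Proof of Theorem III.6.* For large $c_0$, the rescaled sensitivity satisfies $\Delta\le1$. Write $u=\Delta v$. By convexity and the identity $|x+y|+|x-y|-2|x|=2(|y|-|x|)_+$,
$$\mathcal L=\|Z-u\|_1-\|Z\|_1\le\Delta\big(\|Z-v\|_1-\|Z\|_1\big)=\Delta\big(2\Psi+\|Z\|_1-\|Z+v\|_1\big).$$
The map $z\mapsto z+v(z)$ preserves volume, so $\mathbb Ee^{\|Z\|_1-\|Z+v\|_1}=1$. Hence $\|Z\|_1-\|Z+v\|_1\le\ln(2/\delta)$ with probability at least $1-\delta/2$. Altogether, $\mathcal L\le O(\Delta p^8)\le\epsilon$ with probability at least $1-\delta$. ∎

*Proof of Lemma A.3.* Let $v$ be predictable in the basis $q_1,\dots,q_N$. Let $P_t$ be the orthogonal projection onto $F_t=\operatorname{span}(q_t,\dots,q_N)$, and let $e_1,\dots,e_N$ be the coordinate vectors. We use two known results.

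- *Rademacher–Menshov* [16]. For all $x\in\mathbb R^N$,
$$\sum_i\max_t\langle P_tx,e_i\rangle^2\le(2+\log_2N)^2\|x\|_2^2\le p^2\|x\|_2^2.\tag{A.2}$$
- *Matrix Chernoff* [15, Theorem 1.1]. Let $M_i$ be independent positive semidefinite $N\times N$ matrices with $\|M_i\|\le a$. If $y\ge2e\|\sum_i\mathbb EM_i\|$, then $\mathbb P(\|\sum_iM_i\|\ge y)\le N2^{-y/a}$.

*Step 1: decomposition into scales.* Let $\mathcal D=\{1,\frac12,\dots,2^{-2p}\}$. For $a\in\mathcal D$, define
$$I_{i,a}=\{t:a/2<\|P_te_i\|_2^2\le a\},\qquad e_{i,a}=\sum_{t\in I_{i,a}}\langle e_i,q_t\rangle q_t.$$
Each $I_{i,a}$ is an interval. Also $\|e_{i,a}\|_2^2\le a$ and $\|e_i-\sum_ae_{i,a}\|_2\le1/N$.

Put $y_i=\sum_a|\langle v,e_{i,a}\rangle|$. Then $|v_i|\le y_i+1/N$, and $y_i\le1$ by Cauchy–Schwarz. For $a,w\in\mathcal D$, define
$$H_{a,w}=\big\{i:\ |\langle v(Z),e_{i,a}\rangle|\ge w/(6p),\ \ |Z_i|\le w\big\}.$$
If $y_i>\max(|Z_i|,2^{-2p})$, choose $w\in\mathcal D$ with $w/2<y_i\le w$. Since $|\mathcal D|\le3p$, we have $i\in H_{a,w}$ for some $a$. Therefore
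$$\Psi\le2+\sum_{a,w\in\mathcal D}w\,|H_{a,w}|.$$
We will show that $|H_{a,w}|=O(p^6/w)$ except with probability $8^{-p}$. This suffices, because $9p^28^{-p}\le2^{-p}\le\delta/2$.

Fix $a$ and $w$. Let $\mathcal A_i$ be the event $|\langle v(Z),e_{i,a}\rangle|\ge w/(6p)$.

*Step 2: a bound that holds for every shift.* Each $\langle x,e_{i,a}\rangle$ is a difference of two tail sums from (A.2). Hence $\sum_ie_{i,a}e_{i,a}^\top\preceq4p^2I$.

Let $\omega\ge a$. Apply the matrix Chernoff bound to $M_i=\mathbf 1\{|Z_i|\le\omega\}e_{i,a}e_{i,a}^\top$ with $y=22p^2\omega$. Except with probability $2^{-21p^2}$, we get $\|\sum_i M_i\|\le22p^2\omega$. Evaluating this quadratic form at $v(Z)$ gives
$$\#\{i:\mathcal A_i\text{ holds and }|Z_i|\le\omega\}\le800\,p^4\omega/w^2.\tag{A.3}$$
If $a\le w$, taking $\omega=w$ gives the required bound. From now on, assume $w<a$.

*Step 3: most coordinates can still be moved.* Consider only indices with $I_{i,a}\ne\emptyset$, and put $t_i=\max I_{i,a}$. By predictability, $\mathcal A_i$ is invariant under translation by $F_{t_i}$.

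Let $J$ be a set of fewer than $p$ indices. Call $i$ *free for $J$* if some $h\in F_{t_i}$ satisfies
$$\|h\|_2\le1,\qquad h_i=\sqrt a/2,\qquad|h_j|\le w\ \text{ for all }j\in J.$$
We claim that at most $32p^5/w$ indices are not free for $J$.

Let $U$ have columns $e_j$ for $j\in J$. Define
$$\Gamma_t=U^\top P_tU+w^2I,\qquad\Pi_t=P_tU\Gamma_t^{-1}U^\top P_t,$$
with $\Pi_t=0$ if $J$ is empty. For $t=t_i$, put $g=(P_t-\Pi_t)e_i\in F_t$. The Woodbury identity gives $g+w^{-2}P_tUU^\top g=P_te_i$. Taking the inner product with $g$,
$$\|g\|_2^2+w^{-2}\|U^\top g\|_2^2=g_i>a/2-(\Pi_t)_{ii}.$$
If $(\Pi_t)_{ii}\le a/4$, then $h=\sqrt a\,g/(2g_i)$ shows that $i$ is free.

It remains to count the other indices. The matrices $\Gamma_t$ are nonincreasing in $t$ and lie between $2^{-4p}I$ and $2I$. Grouping the times by $\lfloor\log_2\det\Gamma_t\rfloor$ therefore gives at most $4p^2$ groups.

In a group with first time $s$, we have $\Gamma_t\preceq\Gamma_s$ and $\det\Gamma_t\ge\frac12\det\Gamma_s$. These imply $\Gamma_t\succeq\frac12\Gamma_s$. So
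$$(\Pi_t)_{ii}\le2\sum_l\langle P_tx_l,e_i\rangle^2,$$
where the $x_l$ are the columns of $P_sU\Gamma_s^{-1/2}$. There are fewer than $p$ of them, each of norm at most one. By (A.2),
$$\sum_i\max_t(\Pi_t)_{ii}\le4p^2\cdot2p^3=8p^5.$$
Thus at most $32p^5/a\le32p^5/w$ indices are not free.

*Step 4: counting chains.* Order the indices by $t_i$, breaking ties arbitrarily. A *chain* is an increasing sequence in which every index is free for the set of its predecessors.

For $0\le k\le p$, put $w_k=(2-k/p)w$. Let $B(J,\omega)$ be the event that $\mathcal A_j$ holds and $|Z_j|\le\omega$ for all $j\in J$. Let $X_k$ count the chains $J$ of length $k$ for which $B(J,w_k)$ holds, so that $X_0=1$. We claim
$$\mathbb EX_k\le M\,\mathbb EX_{k-1}+1,\qquad M=105600\,p^5/w.\tag{A.4}$$

Fix a chain $J$ of length $k-1$. Let $i$ extend it, with $h$ as in Step 3. Put $\eta=1/(2p)$ and
$$\Omega=\{z:\|z+\eta h\|_1\le\|z\|_1+1\}.$$
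The variables $|Z_l+\eta h_l|-|Z_l|$ are independent, are bounded in absolute value by $\eta|h_l|$, and have mean at most $\eta^2h_l^2/2$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2^{-2p^2}$.

Let $s\in[0,\eta]$. Translation by $sh$ preserves $\mathcal A_i$. It also preserves $\mathcal A_j$ for $j\in J$, since $F_{t_i}\subseteq F_{t_j}$, and it moves each such $z_j$ by less than $w/p$. On $\Omega$, convexity shows that it lowers the density by a factor of at most $e$. Hence
$$\mathbb P\big(B(J\cup\{i\},w_k)\cap\Omega\big)\le e\,\mathbb P\big(B(J,w_{k-1}),\ \mathcal A_i,\ |Z_i-s\sqrt a/2|\le2w\big).$$
For a given $Z_i$, the last condition holds on a set of $s$ of length at most $8w/\sqrt a$. That set is empty unless $|Z_i|\le3\sqrt a$. Averaging over $s\in[0,\eta]$ gives
$$\mathbb P\big(B(J\cup\{i\},w_k)\big)\le\frac{44pw}{\sqrt a}\,\mathbb P\big(B(J,w_{k-1}),\ \mathcal A_i,\ |Z_i|\le3\sqrt a\big)+2^{-2p^2}.$$
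Sum over $i$ using (A.3) with $\omega=3\sqrt a$, and then sum over $J$. The main term is $M\,\mathbb EX_{k-1}$. The exceptional events contribute at most $N^p(44p\,2^{-21p^2}+2^{-2p^2})\le1$. This proves (A.4), and hence $\mathbb EX_p\le(M+1)^p$.

*Step 5: conclusion.* Suppose that $|H_{a,w}|\ge p\lceil32p^5/w+8(M+1)\rceil$. Split $H_{a,w}$ into $p$ consecutive groups, each of size at least $32p^5/w+8(M+1)$. Build a chain by choosing one index from each group in turn. By Step 3, there are at least $8(M+1)$ free choices each time. Thus $X_p\ge8^p(M+1)^p$, which has probability at most $8^{-p}$ by Markov's inequality. ∎

### D. Proof of Theorem IV.1

**Upper bound.** Assume $\beta<\infty$, and write $V(z)=\sum_iV(z_i)$ for vectors. Take $u=u(z)$ from Lemma III.1. The function $V(z)-\beta\|z\|_2^2/2$ is concave, and
$$z=\frac\lambda{1+\lambda}(z-u)+\frac1{1+\lambda}(z+\lambda u).$$
Therefore
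$$(1+\lambda)V(z)-\lambda V(z-u)\ge V(z+\lambda u)-\frac{\lambda(\lambda+1)}2\beta\|u\|_2^2.$$
It follows that
$$\int\nu(z)^{1+\lambda}\nu(z-u(z))^{-\lambda}\,dz\le e^{\lambda(\lambda+1)\beta\Delta^2/2}\int\nu(z+\lambda u(z))\,dz.$$
The last integral equals one, because $u$ is predictable. Post-processing does not increase $\alpha(\lambda)$.

**Lower bound.** The second derivative $V''$ is a nonnegative measure. Its symmetric derivative equals the density of its absolutely continuous part Lebesgue-almost everywhere. It is infinite almost everywhere with respect to the singular part [17, Chapter 7]. Hence $\beta$ is the supremum of
$$\beta_0=\lim_{y\to0}\frac{V(x_0+y)+V(x_0-y)-2V(x_0)}{y^2}$$
over the points $x_0$ at which this limit exists in $(0,\infty]$. Fix such a point.

Let $T$ be even, $A=I$ and $L=R^\top$, where $R$ is orthogonal with last column $c=\mathbf 1/\sqrt T$. Let $z^0$ have $T/2$ entries equal to $x_0$ and $T/2$ entries equal to $-x_0$. On the line $z^0+sc$, the conditional density is proportional to $e^{-\phi_T(s)}$, where
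$$\phi_T(s)=\frac T2\Big[V\Big(x_0+\frac s{\sqrt T}\Big)+V\Big(x_0-\frac s{\sqrt T}\Big)-2V(x_0)\Big].$$
For $s\neq0$, $\phi_T(s)\to\beta_0s^2/2$ as $T\to\infty$. Each $\phi_T$ is even and convex, with $\phi_T(0)=0$.

If $\beta_0<\infty$, convexity and dominated convergence show that the conditional law tends to $\mathcal N(0,1/\beta_0)$. If $\beta_0=\infty$, it tends to the point mass at zero, which we also write as $\mathcal N(0,1/\beta_0)$. Indeed, $\phi_T$ is superadditive on $[0,\infty)$, so $\mathbb P(|s|>y)\le e^{-\phi_T(y)}\to0$ for every $y>0$.

For fixed $T$, the conditional law on $z+\mathbb Rc$ depends continuously on $z\perp c$ in total variation. This follows by dominated convergence, since $V$ is continuous and grows at least linearly. So a set of lines of positive probability have conditional laws within $1/T$ of the law above. Choose $n$ so that some column of $Z$ lies on such a line with probability at least $1-1/T$.

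As in Subsection A, the adversary learns all the lines during the first $T-1$ steps. It then places a gradient difference of size $\Delta$ on the first suitable column. As $T\to\infty$, the revealed position converges in law to $\mathcal N(0,1/\beta_0)$ in world 0 and to $\mathcal N(\Delta,1/\beta_0)$ in world 1.

Rényi divergence is lower semicontinuous under weak convergence [18]. Therefore
$$\liminf_{T\to\infty}\alpha(\lambda)\ge\frac{\lambda(\lambda+1)}2\beta_0\Delta^2.$$
Taking the supremum over $x_0$ proves the formula. If $\beta=\infty$, thresholding the position at $\Delta/2$ distinguishes the two worlds with arbitrarily small error. This rules out every uniform guarantee with $\epsilon<\infty$ and $\delta<1$. ∎
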